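\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[]{algorithm2e}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rhop}{\rho_{\mathsf{Pearson}}}

\begin{document}
\title{On the Exact Computation of the Monotone Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etesami and Gohari (2015) extend the concordant monotone correlation (CMC) to partially ordered alphabets, and show that it can be computed exactly in time polynomial in the alphabet sizes and exponential in the number of order relations. We give a short proof of this theorem. The original argument builds a path on a product of spheres from a singular value decomposition and an induction over planar rotations. We use a straight line instead, and analyze it by expanding two squares. The proof needs no case distinction on the sign of the CMC or on the multiplicity of singular values. It also supplies a small correction that the original algorithm needs when the CMC is not positive. Finally, we obtain the tensorization property of CMC, and with it the bound on rank correlations, from a single identity.
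\end{abstract}

\section{Introduction}

The Pearson coefficient
$$\rhop(X;Y)=\frac{\Cov(X,Y)}{\sqrt{\Var(X)\Var(Y)}}$$
depends on the scales on which $X$ and $Y$ are recorded. Optimizing over all rescalings $f(X)$ and $g(Y)$ gives the Hirschfeld--Gebelein--R\'enyi \emph{maximal correlation} $\rho_m(X;Y)$, whose computation is an eigenvalue problem \cite{Witsenhausen}. Optimizing only over rescalings that respect the order gives the \emph{concordant monotone correlation} (CMC) of Kimeldorf, May and Sampson \cite{KMS}:
\begin{equation}\label{eq:cmc}
\rho_r(X;Y):=\sup_{f,\,g\text{ monotone}}\rhop(f(X);g(Y)),
\end{equation}
where $f(X)$ and $g(Y)$ must have finite, nonzero variances.

Problem \eqref{eq:cmc} is not convex, and the iterative method of \cite{KMS} can stop at a local maximum. Etesami and Gohari \cite[Theorem 3]{EG} give an exact method for arbitrary finite partial orders: guess which order constraints hold with equality, merge the corresponding symbols, compute a pair attaining the maximal correlation, and test it for monotonicity. For the analysis, they take an optimal monotone pair with as many equalities as possible, and deform it towards the computed pair. Most of their proof goes into constructing this deformation \cite[Lemmas 1 and 2]{EG}. It expands both functions in singular vectors, rotates two coordinates at a time, and then shrinks the components in the null spaces.

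The same optimization problem has been studied for other cones; see Tenenhaus \cite{Tenenhaus}, Das and Sen \cite{DasSen}, Seeger and Sossa \cite{SeegerSossa}, and Orlitzky \cite{Orlitzky}. Solving an eigenvalue problem on each face of a cone is a familiar device, used for instance in Kaplan's copositivity test \cite{Kaplan}. The closest recent work we know of is the exact algorithm of Barbarino, Gillis and Sossa \cite{BGS}. In our sign convention, it treats a nonpositive optimum and an optimum equal to the spectral norm by separate procedures. In the remaining case it restricts the faces by a saddle point analysis and examines whole eigenspaces. Its cones are given by their generators, which for monotone functions can already be exponentially many.

The contributions of this paper are as follows. Theorems are numbered as in \cite{EG}, and no result of that paper is assumed.

(a) We give a short proof of the computation theorem (Theorem~\ref{thm:main}). The enumeration and the choice of an optimal pair with the most equalities are due to Etesami and Gohari. What is new is Lemma~\ref{lem:line}: along a straight line in the direction of \emph{any} maximizing pair, taken with the right overall sign, the correlation never falls below its initial value. The proof is a direct calculation that works for either sign of this value.

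(b) We point out that the algorithm as printed in \cite{EG} can fail when $\rho_r\le 0$ (Example~\ref{ex:signs}). Our proof shows that it is enough to test four choices of signs in place of two.

(c) We shorten the proof of the tensorization property (Theorem~\ref{thm:tensor}) and recall its consequence for rank correlations (Theorem~\ref{thm:rank}). Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Basic properties of CMC}

\subsection{Partially ordered alphabets}

As in \cite{EG}, the random variables $X$ and $Y$ are discrete and take values in partially ordered sets $\cX$ and $\cY$. A real function $f$ is \emph{monotone} if $x\preceq x'$ implies $f(x)\le f(x')$, and $\rho_r$ is defined by \eqref{eq:cmc} whenever neither variable is almost surely constant. Bounded functions suffice in \eqref{eq:cmc}, since the truncations of a monotone function are monotone and converge to it in $L^2$. We put $\rho_r^+=\max(\rho_r,0)$, with $\rho_r^+=0$ if one of the variables is constant.

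We identify $f$ with $f(X)$ and $g$ with $g(Y)$, and write $\ip{F}{G}=\E[FG]$ and $\|F\|^2=\E[F^2]$. The Pearson coefficient of two zero-mean unit vectors is then their inner product.

\subsection{Tensorization}

Products of partially ordered sets are ordered coordinatewise.

\begin{theorem}[\cite{EG}]\label{thm:tensor}
If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, then
$$\rho_r^+(X_1,X_2;Y_1,Y_2)=\max\big(\rho_r^+(X_1;Y_1),\,\rho_r^+(X_2;Y_2)\big).$$
\end{theorem}

We condition on the first pair, as is done in \cite{EG} following Kumar \cite{Kumar}. By first removing the square roots from the definition, we avoid both uses of the Cauchy--Schwarz inequality in that proof. Inequalities linear in the variances are used in a similar way by Beigi and Gohari \cite{BG} for the maximal correlation ribbon.

\begin{proof}
Let $\alpha\ge0$ be the right-hand side. Functions of one coordinate show that the left-hand side is at least $\alpha$. For the converse, put
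$$Q(f,g)=\alpha\,(\Var f+\Var g)-2\Cov(f,g).$$
A pair of variables has $\rho_r^+\le\alpha$ if and only if $Q\ge0$ for all bounded monotone $f,g$. Indeed, ``if'' follows by scaling to unit variances, and ``only if'' from $2\sqrt{\Var f\Var g}\le\Var f+\Var g$.

Given bounded monotone $f(x_1,x_2)$ and $g(y_1,y_2)$, let $\bar f(x_1)=\E f(x_1,X_2)$ and $\bar g(y_1)=\E g(y_1,Y_2)$. By independence and the law of total covariance,
$$Q(f,g)=Q(\bar f,\bar g)+\sum_{x_1,y_1}p(x_1,y_1)\,Q\big(f(x_1,\cdot),g(y_1,\cdot)\big).$$
Here the first term on the right refers to $(X_1,Y_1)$ and the others to $(X_2,Y_2)$. Averages and sections of monotone functions are monotone, so every term is nonnegative.
\end{proof}

\subsection{Comparison with rank correlations}

\begin{theorem}[\cite{EG}]\label{thm:rank}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of a real-valued pair $(X,Y)$. Then
$$\rho_r^+(X;Y)=\max\Big(0,\ \sup_{f,g}\rhop\big(f(X_1,X_2);g(Y_1,Y_2)\big)\Big),$$
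where $f$ and $g$ range over functions of finite, nonzero variance that are non-decreasing in the first argument and non-increasing in the second.
\end{theorem}

\begin{proof}
The deduction is that of \cite{EG}. Reverse both orders in the second copy. The substitution $(f,g)\mapsto(-f,-g)$ shows that its CMC is unchanged. Now apply Theorem~\ref{thm:tensor}.
\end{proof}

For example, $f=\operatorname{sign}(x_1-x_2)$ and $g=\operatorname{sign}(y_1-y_2)$ show that Kendall's tau is at most~$\rho_r^+$.

\section{Exact computation of CMC}

The algorithm of \cite{EG} computes a maximizing pair $(u,v)$ for each merged alphabet, and tests $(u,v)$ and $(-u,-v)$ for monotonicity. The distribution of \cite[Example 2]{EG} shows that mixed signs must be tested too.

\begin{example}\label{ex:signs}
Let $X=Y$ be a uniform bit, with the usual order on $\cX$ and the reverse order on $\cY$. The only monotone zero-mean unit vectors are $f=2X-1$ and $g=1-2Y$, so $\rho_r=-1$. Merging two symbols makes a variable constant. Without merging, the maximizing pairs are $(f,-g)$ and $(-f,g)$, and neither is monotone. The two-sign test therefore finds no candidate.
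\end{example}

The statement of the theorem is not affected. Let $R_\cX$ and $R_\cY$ denote the sets of strict relations $x\prec x'$ and $y\prec y'$. As in \cite{EG}, solving a symmetric eigenvalue problem counts as a polynomial-time step; we comment on exact arithmetic at the end.

\begin{theorem}[\cite{EG}]\label{thm:main}
Given finite partially ordered sets $\cX,\cY$ and a joint pmf on $\cX\times\cY$, one can compute $\rho_r(X;Y)$ in time
$$2^{|R_\cX|+|R_\cY|}\cdot\operatorname{poly}(|\cX\times\cY|).$$
\end{theorem}

\begin{proof}
We may delete symbols of probability zero. Indeed, a monotone $f$ on the support extends monotonically: give each other symbol the largest value of $f$ below it, or $\min f$ if there is none. We then run Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\For{all $S_\cX\subseteq R_\cX$ and $S_\cY\subseteq R_\cY$}{
$U\leftarrow\{f:\ \E f=0,\ f(x)=f(x')\text{ for all }(x,x')\in S_\cX\}$\;
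$V\leftarrow\{g:\ \E g=0,\ g(y)=g(y')\text{ for all }(y,y')\in S_\cY\}$\;
\If{$U\ne\{0\}$ and $V\ne\{0\}$}{
find any unit vectors $u\in U$, $v\in V$ maximizing $\ip uv$\;
record the inner product of each of the four pairs $(\pm u,\pm v)$ in which both functions are monotone\;
}
}
\Return{the largest recorded value}\;
\caption{The algorithm of \cite{EG}, with four choices of signs}\label{alg}
\end{algorithm}

Each iteration takes polynomial time. To see this, let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto $U$ and $V$. For fixed $u$, the maximum of $\ip uv$ is $\|\Pi_Vu\|$. So we can take $u$ to be a top eigenvector of the symmetric operator $\Pi_U\Pi_V$ on $U$, and $v$ to be the normalization of $\Pi_Vu$ (any unit vector of $V$ if $\Pi_Vu=0$).

Every recorded value is at most $\rho:=\rho_r(X;Y)$. To show that $\rho$ is reached we use the following inequality, which is proved below.

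\begin{lemma}\label{lem:line}
Let $U,V$ be subspaces of a Euclidean space, and let $(u,v)$ maximize $\ip uv$ over unit vectors $u\in U$, $v\in V$. If $f\in U$ and $g\in V$ are unit vectors with $\ip fu+\ip gv\ge0$, then
$$\ip{f+tu}{g+tv}\ \ge\ \ip fg\,\|f+tu\|\,\|g+tv\|\qquad\text{for all }t\ge0 .$$
\end{lemma}

Call $(f,g)$ \emph{optimal} if $f$ and $g$ are monotone zero-mean unit vectors with $\ip fg=\rho$. Such pairs exist by compactness. A \emph{tie} of $(f,g)$ is a relation $x\prec x'$ with $f(x)=f(x')$, or a relation $y\prec y'$ with $g(y)=g(y')$. Fix an optimal pair with the most ties, and consider the iteration in which $S_\cX$ and $S_\cY$ are exactly its ties. Then $f\in U$ and $g\in V$. Replacing $(u,v)$ by $(-u,-v)$ does not change the pairs tested, so we may assume
\begin{equation}\label{eq:sign}
\ip fu+\ip gv\ge0 .
\end{equation}

If $u$ and $v$ are both monotone, the algorithm records $\ip uv\ge\ip fg=\rho$, and we are done.

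Otherwise $u$ or $v$ violates some relations, none of which is a tie of $(f,g)$. Let $t>0$ be the first time at which one of them becomes a tie of $(f+tu,\,g+tv)$. This pair is monotone, keeps all the ties of $(f,g)$, and has a new one. If both of its members were nonzero, then by Lemma~\ref{lem:line} their normalizations would form an optimal pair with more ties than $(f,g)$. Hence one of them vanishes, say $f+tu=0$. As all four of $f,g,u,v$ are unit vectors, we get $f=-u$, and then \eqref{eq:sign} forces $g=v$. Thus $(f,g)$ is itself one of the four pairs tested, and $\rho$ is recorded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Write $\lambda=\ip uv$ and $\rho=\ip fg$. Comparing $(u,v)$ with $(\pm f,g)$ gives $\lambda\ge|\rho|$. Maximality also gives $\|\Pi_Vu\|=\lambda=\ip{\Pi_Vu}{v}$, so $\Pi_Vu=\lambda v$. Hence $\ip ug=\lambda\ip gv$, and symmetrically $\ip fv=\lambda\ip fu$. Put
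$$a=\|f+tu\|,\qquad b=\|g+tv\|,\qquad q=t^2+t\big(\ip fu+\ip gv\big)\ \ge\ t^2 .$$
Expanding the inner products,
$$\ip{f+tu}{g+tv}=\rho+\lambda q,\qquad a^2+b^2=2(1+q),$$
and therefore $ab=1+q-\frac12(a-b)^2$. By the triangle inequality $a$ and $b$ both lie in $[1-t,1+t]$, so $q\ge t^2\ge\frac14(a-b)^2$. It follows that
\[
\ip{f+tu}{g+tv}-\rho\,ab\ =\ (\lambda-\rho)\,q+\frac\rho2\,(a-b)^2\ \ge\ \frac{\lambda+\rho}{4}\,(a-b)^2\ \ge\ 0. \qedhere
\]
\end{proof}

We close with three observations. First, the mixed signs are used only in the last step of the proof of Theorem~\ref{thm:main}, where $\rho=-\ip uv\le0$. So the algorithm of \cite{EG} is correct as printed whenever $\rho_r>0$.

Second, the proof is unchanged if $R_\cX$ and $R_\cY$ are replaced by any sets of relations that generate the orders on the supports. For total orders, at most $2^{|\cX|+|\cY|-2}$ iterations are therefore needed.

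Third, for a rational pmf all steps can be carried out exactly. The operator $\Pi_U\Pi_V$ has a rational matrix, with top eigenvalue $\lambda^2$ on $U$. Before normalization, which does not affect monotonicity, $u$ and $v$ can be taken with entries in $\mathbb{Q}(\lambda^2)$, a field of degree at most $|\cX|$. Standard arithmetic with real algebraic numbers \cite{BPR} then performs each iteration, and each comparison of recorded values, in time polynomial in the bit length of the input.

\end{document}
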